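\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{\bf Projection Consensus over Random Networks: The Optimal Rate and the Exact Condition for Exponential Convergence}
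\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yi, Lei, Chen, Hong and Shi showed that the projection consensus algorithm solves a consistent network linear equation at an exponential mean-square rate over $\ast$-mixing random graphs. The exponent given by their proof is exponentially small in the number of nodes. We find the true worst-case exponent. Up to absolute constants it is $\eta^2p\lambda\sigma/\kappa^2$, where $\eta$ bounds the nonzero weights from below, $\lambda$ is the algebraic connectivity of the links that are present with probability at least $p$, $\sigma$ measures the conditioning of the equation, and $\kappa$ is the mixing time. The guarantee holds for every network size and dimension. A matching example, with two unknowns and a stationary finitely dependent graph process, exists for all parameter values that stay a constant factor away from their natural limits. We then remove the mixing assumption. For an arbitrary graph process, mean-square exponential convergence holds for all consistent equations if and only if the number of jointly connected rounds grows linearly outside an event of exponentially small probability. One explicit equation detects every failure of this condition.
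\end{abstract}

\section{Introduction}

\subsection{Motivation}

In a network linear equation each node knows a few rows of a linear system, and the nodes look for a common solution by talking to their neighbors. A basic method lets each node average the estimates it receives and project the result onto its own solution set \cite{NOP,MLM,SAH}. For deterministic switching graphs, exponential convergence of such methods is well understood in terms of connectivity over windows of a fixed length \cite{MLM,LMNB}.

Real links fail at random, and their failures are correlated in time. Alaviani and Elia \cite{AE} obtained almost sure convergence of a fixed-point solver in such a setting, without an exponential rate. Yi, Lei, Chen, Hong and Shi \cite[Theorem 1]{Yi} obtained almost sure and mean-square exponential convergence of projection consensus for $\ast$-mixing graphs whose persistent links form a connected graph. Conditional connectivity assumptions have since been used for distributed optimization \cite{AT}, and recently for the almost sure exponential convergence of an observer built on projection and averaging \cite{DL}. For averaging over independent and identically distributed graphs, the exact rate of convergence in probability is known \cite{Baj}.

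The theorem of \cite{Yi} leaves two questions open. First, its proof waits for all $b$ persistent links to appear at prescribed times, $N(N-1)/2$ times in succession, where $N$ is the number of nodes. The resulting exponent contains the factor $p^{bN(N-1)/2}$ and an unspecified contraction constant. What is the true exponent? Second, $\ast$-mixing is a strong form of asymptotic independence. Which random networks actually give mean-square exponential convergence? This paper answers both questions.

\subsection{Problem Definition}

Consider a consistent system
\begin{equation}\label{eq:LAE}
\bz=\bH\by,\qquad \by\in\R^m,
\end{equation}
whose rows are divided among the nodes of $\mathrm V=\{1,\dots,N\}$, $N\ge2$. Node $i$ holds the block $\bz_i=\bH_i\by$. Let $\mathcal A_i$ be the solution set of this block, let $\mathcal A^*=\bigcap_i\mathcal A_i$, and let $\bP_i$ be the orthogonal projector onto $\ker\bH_i$. We regard the division of the rows as part of the equation. Its conditioning is measured by
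\[
\sigma_{\bH}=\text{the smallest positive eigenvalue of }\ \frac1N\sum_{i=1}^N(\bI-\bP_i),
\]
with $\sigma_\bH=1$ if $\bH=\mathbf 0$. When every node holds one row of unit length, $\sigma_\bH$ is the smallest positive eigenvalue of $\bH^\top\bH/N$.

The network is a random sequence of undirected graphs $\G(t)=(\mathrm V,\mathcal E(t))$, $t\ge0$. Let $\F_t$ be the $\sigma$-algebra generated by $\G(0),\dots,\G(t-1)$. The process is \emph{$\ast$-mixing} if there are numbers $\psi_s\downarrow0$ with
\[
|\Prob(\mathsf A\cap\mathsf B)-\Prob(\mathsf A)\Prob(\mathsf B)|\le\psi_s\Prob(\mathsf A)\Prob(\mathsf B)
\]
whenever $\mathsf A$ is determined by the graphs up to some time $t$ and $\mathsf B$ by the graphs from time $t+s$ on. Following \cite{Yi}, the \emph{$p$-persistent graph} $\G_P(p)$ consists of the pairs $\{i,j\}$ with $\Prob(\{i,j\}\in\mathcal E(t))\ge p$ for all $t$.

\subsection{Main Results}

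Suppose the nonzero weights are at least $\eta$, the algebraic connectivity of $\G_P(p)$ is at least $\lambda$, $\sigma_\bH\ge\sigma$, and $\psi_\kappa\le1/2$.

\noindent(i) The mean-square error decays with exponent at least $\eta^2p\lambda\sigma/(32\kappa^2)$, with no further dependence on $N$ or $m$. Mixing can be replaced by a lower bound on the conditional probabilities of single links at one lag (Theorem~\ref{thm:upper}).

\noindent(ii) This exponent is optimal up to an absolute constant, in all five parameters simultaneously (Theorem~\ref{thm:lower}). In particular, a memory of $\kappa$ steps can slow the algorithm by a factor of order $\kappa^2$. For a fixed equation the worst slowdown is only of order $\kappa$ (Corollary~\ref{cor:fixed}).

\noindent(iii) For arbitrary graph processes we give a necessary and sufficient condition for mean-square exponential convergence on all consistent equations. It follows from upper and lower bounds on the error that hold along every sample path (Theorem~\ref{thm:rounds}).

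The main new ingredients are the two lower bounds. The upper bounds adapt known methods. The proof of (i) uses the window estimate of persistent excitation theory, whose conditional form is due to Guo \cite{Guo}. Chitour, Mason and Prandi \cite{CMP} showed that the quadratic loss in that estimate is unavoidable for deterministic gradient flows, using periodic matrix signals. Such signals are not available in (ii), where the projectors are fixed, the weights are bounded away from zero, and the graphs must forget their past. The upper bound in (iii) is a contraction per connected round that ignores the length of the round. Results of this kind are known for averaging \cite{NOOT} and for products of relaxed projections \cite{Bau,GT}.

\subsection{Paper Organization}

Section~\ref{sec:rate} determines the rate over mixing networks, and Section~\ref{sec:general} treats arbitrary networks. Section~\ref{sec:ex} gives two examples and Section~\ref{sec:con} concludes. The proofs are in the appendices.

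\medskip
\noindent{\bf Notation and Terminology.} Norms are Euclidean, $\preceq$ is the semidefinite order, $\one$ is the all-ones vector, and $\bJ=\one\one^\top/N$. The Laplacian of a graph $\G$ is $\bL(\G)$. Its second smallest eigenvalue $\lambda_2(\G)$ is the algebraic connectivity, which cannot decrease when edges are added. The \emph{union graph} over $[s,t)$ has node set $\mathrm V$ and edge set $\bigcup_{s\le u<t}\mathcal E(u)$.

\section{The Optimal Rate over Mixing Networks}\label{sec:rate}

\subsection{Projection Consensus Algorithm}

Throughout, the weights satisfy the assumptions of \cite{Yi}. For each $t$, the matrix $\bW(t)$ is symmetric, stochastic and a function of $\G(t)$. For a fixed $\eta\in(0,1)$, its entries on the diagonal and on $\mathcal E(t)$ are at least $\eta$, and its other entries vanish. We call such weights \emph{$\eta$-admissible}. From a deterministic initial state the nodes run
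\begin{equation}\label{eq:alg}
\bx_i(t+1)=\Pi_{\mathcal A_i}\Big(\sum_{j=1}^N\bW_{ij}(t)\bx_j(t)\Big),\qquad i\in\mathrm V,
\end{equation}
where $\Pi$ denotes orthogonal projection. The target point and the squared error are
\[
\by^*=\frac1N\sum_{i=1}^N\Pi_{\mathcal A^*}(\bx_i(0)),\qquad f(t)=\sum_{i=1}^N\|\bx_i(t)-\by^*\|^2 .
\]

\subsection{Main Convergence Result}

In place of mixing we use the following condition, for an integer $\kappa\ge1$:
\begin{equation}\label{eq:cond}
\Prob\big(\{i,j\}\in\mathcal E(t+\kappa-1)\mid\F_t\big)\ge p/2\quad\text{a.s., for all $t\ge1$ and all edges $\{i,j\}$ of $\G_P(p)$.}
\end{equation}
It holds whenever $\psi_\kappa\le1/2$, so every $\ast$-mixing process satisfies it for some $\kappa$. It also holds for the larger class of $\phi$-mixing processes, as soon as the $\phi$-mixing coefficient at lag $\kappa$ is at most $p/2$.

\begin{theorem}\label{thm:upper}
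Let \eqref{eq:LAE} be consistent with $\sigma_\bH\ge\sigma>0$. Then for every initial state
\begin{equation}\label{eq:upper}
\E f(t)\le f(0)\exp(1-\rho t)\quad(t\ge0),\qquad \limsup_{t\to\infty}\frac{\log f(t)}t\le-\rho\quad\text{a.s.,}
\end{equation}
in each of the following cases.

(i) Condition \eqref{eq:cond} holds, $\lambda_2(\G_P(p))\ge\lambda>0$, and
\[
\rho=\frac{\eta^2p\lambda\sigma}{32\kappa^2}.
\]

(ii) All diagonal weights are at least $\delta>0$, there are $\gamma>0$ and an integer $T\ge1$ with
\begin{equation}\label{eq:exc}
\frac1T\sum_{u=t}^{t+T-1}\E[\bI-\bW(u)\mid\F_t]\succeq\gamma(\bI-\bJ)\quad\text{a.s., for all }t\ge1,
\end{equation}
and $\rho=2\delta\gamma\sigma/\big(1+2(1-\delta)(T-1)\big)^2$.
\end{theorem}

Part (i) contains both statements of \cite[Theorem 1]{Yi}. The proof, in Appendix~\ref{app:upper}, never waits for the union graph to become connected. If little error is lost during a window, the state hardly moves. The links that arrive late in the window then act on nearly the same state as at its start, and \eqref{eq:exc} forces a loss on average.

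\subsection{Optimality of the Rate}

The parameters always satisfy $p,\sigma\le1$ and $\kappa\ge1$. They also satisfy $\eta p\lambda\le2$, because $\eta p\bL(\G_P(p))\preceq\E[\bI-\bW(t)]\preceq2\bI$. The next theorem covers all values that stay a constant factor away from these limits. We have not tried to optimize its constants.

\begin{theorem}\label{thm:lower}
Put $c_0=10^{-4}$ and $C_0=3\cdot10^{10}$. Let $\eta,p,\lambda,\sigma>0$ and the integer $\kappa$ satisfy
\[
\eta\le1/2,\qquad p\le c_0,\qquad \sigma\le c_0,\qquad \eta p\lambda\le c_0,\qquad \kappa\ge1/c_0 .
\]
Then for some $N$ there exist
\begin{itemize}
\item an equation with two unknowns, a unique solution and $\sigma_\bH\ge\sigma$,
\item a stationary $\ast$-mixing graph process with $\psi_\kappa=0$ and $\lambda_2(\G_P(p))\ge\lambda$,
\item $\eta$-admissible weights of the form $\bW(t)=\bI-h\bL(\G(t))$, and an initial state with $f(0)>0$,
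\end{itemize}
such that, with $\bar\rho=C_0\eta^2p\lambda\sigma/\kappa^2$,
\[
\E f(t)\ge\frac{f(0)}{16}\exp(-\bar\rho t)\quad(t\ge0),\qquad \liminf_{t\to\infty}\frac{\log f(t)}t\ge-\bar\rho\quad\text{a.s.}
\]
\end{theorem}

In this range, therefore, the best constant $\mu$ for which a bound $\E f(t)\le c\mu^t$ can be guaranteed from the five parameters satisfies
\[
-\log\mu=\Theta\big(\eta^2p\lambda\sigma/\kappa^2\big).
\]
Neither stationarity nor exact independence at lag $\kappa$ improves this order.

The construction is given in Appendix~\ref{app:lower}. Half of the nodes hold lines in the plane with gradually increasing slopes, and the other half are relays. A relay has persistent links to nodes with very different lines, so $\G_P(p)$ is well connected. Between two such contacts, however, the relay meets the intermediate lines one after another. Its estimate is turned through an angle $\alpha$ by about $\kappa$ small rotations, at a total cost of order $\alpha^2/\kappa$ instead of $\alpha^2$. This happens at most once in about $\kappa$ steps, which gives the second factor $\kappa$.

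If $\kappa$ is known, the extra loss can be avoided by damping. Under the hypotheses of Theorem~\ref{thm:upper}(i), replace $\bW(t)$ by $\bI-(\bI-\bW(t))/(4\kappa)$. Then \eqref{eq:upper} holds with
\begin{equation}\label{eq:damped}
\rho=\frac{\eta p\lambda\sigma}{43\kappa},
\end{equation}
as shown at the end of Appendix~\ref{app:upper}. By Theorem~\ref{thm:lower}, this gain of order $\kappa/\eta$ is a gain in the actual worst-case speed.

\section{The Exact Condition over Arbitrary Random Networks}\label{sec:general}

\subsection{Connected Rounds}

In this section the law of the graph process is arbitrary.

\begin{definition}
Let $t_0=0$, and let $t_{k+1}$ be the least $t>t_k$ such that the union graph over $[t_k,t)$ is connected, with $t_{k+1}=\infty$ if there is none. The number of \emph{connected rounds} completed by time $t$ is $K(t)=\max\{k:t_k\le t\}$.
\end{definition}

We also need one particular equation. The $N\times N$ matrix $(1+1/N)\bI-\bJ$ is positive definite. It is therefore the Gram matrix of a basis $\bh_1,\dots,\bh_N$ of $\R^N$, consisting of unit vectors with $\bh_i^\top\bh_j=-1/N$ for $i\ne j$. In the \emph{test equation}, node $i$ holds the single row $\bh_i^\top\by=0$. Its \emph{test initial state} is $\bx_i(0)=\bH^{-1}\one$ for all $i$.

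\subsection{Main Result}

\begin{theorem}\label{thm:rounds}
Consider any graph process with $\eta$-admissible weights.

(i) For every consistent equation there is $a\in(0,1]$, depending only on the equation and $\eta$, such that for every initial state and every sample path
\[
f(t)\le f(0)\exp(-aK(t)),\qquad t\ge0 .
\]

(ii) For the test equation and the test initial state, on every sample path
\[
f(t)\ge f(0)\,N^{-2K(t)-2},\qquad t\ge0 .
\]

(iii) The following are equivalent:
\begin{itemize}
\item[(a)] $\E f(t)$ decays exponentially for every consistent equation and every initial state;
\item[(b)] $\E f(t)$ decays exponentially for the test equation and the test initial state;
\item[(c)] there is $\varepsilon>0$ with $\Prob(K(t)\le\varepsilon t)\le\exp(-\varepsilon t)$ for all large $t$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:rounds}. The point of (ii) is that a round can be arbitrarily long and can contain any amount of communication. The obtuse angles between the rows of the test equation rule out cancellations, and no schedule can beat a fixed geometric decay per round.

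Parts (i) and (ii) also show that $f(t)\to0$ almost surely for all consistent equations and initial states if and only if $K(t)\to\infty$ almost surely. They identify subexponential speeds as well. Put $\Lambda(t)=-\log\E\exp(-K(t))$. Since $a\le1\le2\log N$, Jensen's inequality gives
\begin{equation}\label{eq:Lambda}
N^{-2}\exp\big(-2\Lambda(t)\log N\big)\le\frac{\E f(t)}{f(0)}\le\exp(-a\Lambda(t)).
\end{equation}
The upper bound holds for every equation, and the lower bound holds for the test equation and initial state.

For mixing networks, Theorem~\ref{thm:rounds} gives a complement to Theorem~\ref{thm:upper}.

\begin{corollary}\label{cor:fixed}
Suppose \eqref{eq:cond} holds and $\G_P(p)$ is connected. There is $c>0$, depending only on the equation and $\eta$, such that
\[
\E f(t)\le f(0)\exp(2-cpt/\kappa),\qquad t\ge0 .
\]
\end{corollary}

Thus the quadratic loss in Theorem~\ref{thm:lower} requires a problem that changes with $\kappa$. In our construction $N=O(\kappa)$ when the other parameters are fixed.

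\section{Examples}\label{sec:ex}

Fix a connected graph $\G_0$ that carries $\eta$-admissible weights.

\textbf{Example 1 (Block outages).} On each interval $[j\kappa,(j+1)\kappa)$, independently, let the graph be $\G_0$ with probability $p\le1/2$ and empty otherwise. Then $\psi_\kappa=0$ and $\G_P(p)=\G_0$. Take any consistent equation for which some $\mathcal A_i$ is not a single point, and initial states $\bx_i(0)\in\mathcal A_i$ that are not all equal. Nothing moves while the graph is empty, so $\E f(t)\ge(1-p)^{\lceil t/\kappa\rceil}f(0)$. The exponent is at most $2p/\kappa$. Hence the order $p/\kappa$ in Corollary~\ref{cor:fixed} is optimal for every such equation.

\textbf{Example 2 (A random period).} Draw $D\ge1$ with $\Prob(D=k)=2^{-k}$. Let $\G(t)=\G_0$ on one uniformly chosen residue class modulo $D$, and let $\G(t)$ be empty otherwise. This process is stationary and $\G_P(1/2)=\G_0$. The union graph over $t$ steps is disconnected with probability at most $2^{-t}$. However, $|K(t)-t/D|\le1$, so $\Lambda(t)=\Theta(\sqrt t)$. By \eqref{eq:Lambda}, the test equation has $\E f(t)=\exp(-\Theta(\sqrt t))$. An exponential tail for the time to connect is therefore not enough for condition (a).

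\section{Conclusions}\label{sec:con}

Over $\ast$-mixing networks, projection consensus has worst-case mean-square exponent of order $\eta^2p\lambda\sigma/\kappa^2$, and damping improves the dependence on $\kappa$ to linear. Over arbitrary networks, the worst-case speed is determined by the law of the number of connected rounds.

Theorem~\ref{thm:lower} does not cover parameters near the limits of their ranges, such as $p$ close to one. Its construction also uses links that need not be persistent. We do not know the optimal dependence on $\kappa$, for fixed $p$, when only persistent links may appear.

\appendices

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\subsection*{\bf A.1 Preliminary Lemmas}

Let $\be_i(t)=\bx_i(t)-\by^*$. Let $\be(t)$ stack these vectors and let $\bar\be(t)$ be their average, so that $f(t)=\|\be(t)\|^2\ge N\|\bar\be(t)\|^2$. Put
\[
\bP={\rm diag}(\bP_1,\dots,\bP_N),\qquad \bB(t)=(\bI-\bW(t))\otimes\bI_m,\qquad g(t)=\be(t)^\top\bB(t)\be(t).
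\]
Since $\by^*\in\mathcal A_i$ for all $i$, the iteration \eqref{eq:alg} reads
\begin{equation}\label{eq:err}
\be(t+1)=\bP(\bI-\bB(t))\be(t).
\end{equation}
In particular $\bP\be(t)=\be(t)$ for $t\ge1$.

\begin{lemma}\label{lem:gap}
For all $t\ge0$ we have $\bar\be(t)\perp\ker\bH$. For $t\ge1$ we have $\be(t)^\top((\bI-\bJ)\otimes\bI_m)\be(t)\ge\sigma_\bH f(t)$.
\end{lemma}
{\em Proof}. The vector $\bar\be(0)$ is the average of the vectors $\bx_i(0)-\Pi_{\mathcal A^*}(\bx_i(0))$, which are orthogonal to $\ker\bH$. If $\bv\in\ker\bH$, then $\bP_i\bv=\bv$ for all $i$. Since the columns of $\bW(t)$ sum to one, $\bv^\top\bar\be(t+1)=\bv^\top\bar\be(t)$. This proves the first claim.

Let $t\ge1$ and drop the time index. The kernel of $\sum_i(\bI-\bP_i)$ is $\ker\bH$, so $\sum_i\|\bP_i\bar\be\|^2\le N(1-\sigma_\bH)\|\bar\be\|^2$. Hence
\[
N\|\bar\be\|^2=\sum_i(\bP_i\bar\be)^\top\be_i\le\sqrt{N(1-\sigma_\bH)}\,\|\bar\be\|\,\|\be\|,
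\]
which gives $N\|\bar\be\|^2\le(1-\sigma_\bH)\|\be\|^2$. The quadratic form in the lemma equals $\|\be\|^2-N\|\bar\be\|^2$. \hfill$\square$

\begin{lemma}\label{lem:diss}
If all diagonal weights are at least $\delta$, then $\mathbf 0\preceq\bB(t)\preceq2(1-\delta)\bI$ and
\[
f(t)-f(t+1)\ge2\delta g(t)+\|(\bI-\bP)(\bI-\bB(t))\be(t)\|^2 .
\]
In particular $f$ is nonincreasing.
\end{lemma}
{\em Proof}. The first claim is Gershgorin's theorem. By \eqref{eq:err} and the Pythagorean theorem,
\[
f(t)-f(t+1)=\be(t)^\top\big(2\bB(t)-\bB(t)^2\big)\be(t)+\|(\bI-\bP)(\bI-\bB(t))\be(t)\|^2 ,
\]
and the first claim gives $2\bB(t)-\bB(t)^2\succeq2\delta\bB(t)$. \hfill$\square$

\subsection*{\bf A.2 Proof of Theorem \ref{thm:upper}}

We start with (ii). Put $\beta=1-\delta$, fix $t\ge1$, and let $S=\sum_{u=t}^{t+T-1}g(u)$. For $s\ge1$ we have $\be(s+1)-\be(s)=-\bP\bB(s)\be(s)$, and this vector has norm at most $\sqrt{2\beta g(s)}$. So for $t\le u<t+T$,
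\[
\|\bB(u)^{1/2}\be(t)\|\le\sqrt{g(u)}+\sqrt{2\beta}\,\|\be(u)-\be(t)\|\le\sqrt{g(u)}+2\beta\sqrt{(u-t)S}.
\]
We have $\sum_u(u-t)=T(T-1)/2\le(T-1)^2$. Minkowski's inequality and Lemma~\ref{lem:diss} now give
\[
\sum_{u=t}^{t+T-1}\be(t)^\top\bB(u)\be(t)\le\big(1+2\beta(T-1)\big)^2S\le\frac{(1+2\beta(T-1))^2}{2\delta}\big(f(t)-f(t+T)\big).
\]
The vector $\be(t)$ is $\F_t$-measurable. By \eqref{eq:exc} and Lemma~\ref{lem:gap}, the conditional expectation of the left side is at least $T\gamma\sigma f(t)$. Therefore
\[
\E[f(t+T)\mid\F_t]\le(1-T\rho)f(t).
\]
Condition \eqref{eq:exc} forces $\gamma\le2\beta$. Thus $T\rho\le4\delta\beta\le1$ if $T=1$, and $T\rho\le4\beta T/(8\beta(T-1))\le1$ if $T\ge2$. Since $f$ is nonincreasing and $\lfloor(t-1)/T\rfloor\ge t/T-1$, for $t\ge1$ we get
\[
\E f(t)\le f(0)(1-T\rho)^{\lfloor(t-1)/T\rfloor}\le f(0)\exp(1-\rho t).
\]
The case $t=0$ is trivial. For every $\rho'<\rho$ the sum $\sum_t\exp(\rho't)f(t)$ has finite expectation and is therefore finite almost surely. This gives the second claim in \eqref{eq:upper}.

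For (i), take $T=2\kappa-1$. We have $\bI-\bW(u)\succeq\eta\bL(\G(u))$. By \eqref{eq:cond} and the tower property, each of the $\kappa$ terms of \eqref{eq:exc} with $u\ge t+\kappa-1$ satisfies
\[
\E[\bI-\bW(u)\mid\F_t]\succeq\frac{\eta p}2\bL(\G_P(p))\succeq\frac{\eta p\lambda}2(\bI-\bJ).
\]
The other terms are positive semidefinite, so \eqref{eq:exc} holds with $\gamma=\eta p\lambda/4$. Apply (ii) with $\delta=\eta$ and use $1+2\beta(T-1)\le4\kappa$. \hfill$\square$

For the damped weights, the same $T$ works with $\gamma=\eta p\lambda/(16\kappa)$ and $\beta=1/(4\kappa)$. Then $\delta\ge3/4$ and $1+2\beta(T-1)\le2$. Part (ii) gives an exponent of at least $3\eta p\lambda\sigma/(128\kappa)$, which proves \eqref{eq:damped}.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection*{\bf B.1 Preliminary Lemmas}

We use two published facts.

\emph{Expanders} \cite[Theorem 5.5 and its proof]{MSS}. For every $n=6\cdot2^k$, $k\ge0$, there is a simple $3$-regular bipartite graph on $n$ vertices with algebraic connectivity at least $3-2\sqrt2>1/6$.

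\emph{Odd--even transposition sort} \cite[Section 5.3.4]{Knuth}. Every permutation of $k$ consecutive positions can be carried out in $k$ stages, each of which exchanges some disjoint pairs of adjacent positions.

The next lemma is the expansion of the error along routes, as in \cite{MLM}, written in probabilistic form. Fix a sample path of the network. Let $X_0,X_1,\dots$ be the Markov chain on $\mathrm V$ with $X_0$ uniform and transition matrix $\bW(s)$ from time $s$ to time $s+1$. We call it \emph{the walk}, and write $\E^X$ for expectation over the walk alone.

\begin{lemma}\label{lem:walk}
For all $t\ge0$, $\bar\be(t)=\E^X[\bP_{X_t}\cdots\bP_{X_1}\be_{X_0}(0)]$.
\end{lemma}
{\em Proof}. Let $\bv_i(t)=\E^X[1_{\{X_t=i\}}\bP_{X_t}\cdots\bP_{X_1}\be_{X_0}(0)]$. Then $\bv_i(0)=\be_i(0)/N$, and the Markov property gives $\bv_i(t+1)=\bP_i\sum_j\bW_{ji}(t)\bv_j(t)$. Since $\bW(t)$ is symmetric, $\bv_i(t)=\be_i(t)/N$ for all $t$. Sum over $i$. \hfill$\square$

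\subsection*{\bf B.2 Proof of Theorem \ref{thm:lower}}

\emph{Step 1: Parameters.} Let $n$ be the largest number of the form $6\cdot2^k$ with $92n\le\kappa$, so that $n>\kappa/184$. Put $d=\lfloor1/\eta\rfloor-1$ and $h=1/(d+1)$. Then
\[
d\ge\frac1{3\eta},\qquad \eta\le h\le\min\{2\eta,1/2\}.
\]
Let $w=18\eta\lambda$. If $w\ge1$, put $R=\lceil w\rceil$ and $\ell=1$. Otherwise put $R=1$ and $\ell=\lfloor w^{-1/2}\rfloor$. In both cases
\begin{equation}\label{eq:R}
18\eta\lambda\le R/\ell^2\le72\eta\lambda,\qquad pR\le\max\{p,36\eta p\lambda\}\le36c_0 .
\end{equation}
Finally put $M=n\ell$ and $\alpha=6\sqrt\sigma\le1$.

\emph{Step 2: A deterministic schedule.} Divide the \emph{positions} $1,\dots,M$ into $\ell$ consecutive blocks of length $n$. Place the same $n$-vertex expander on each block, and join $x$ to $x+n$ for $x\le M-n$. The resulting graph $\Gamma$ is the Cartesian product of the expander and a path on $\ell$ vertices. For $\ell\ge2$ the path has algebraic connectivity $4\sin^2(\pi/(2\ell))\ge4/\ell^2$. The Laplacian eigenvalues of a Cartesian product are the sums of those of its factors, so $\lambda_2(\Gamma)\ge1/(6\ell^2)$.

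A $3$-regular bipartite graph is a union of three matchings, and a path is a union of two. Hence $\Gamma$ is a union of five matchings, some possibly empty. Regard them as involutions $\tau_1,\dots,\tau_5$ of the positions. For each $k$, the positions split into intervals of length at most $2n$ that $\tau_k$ maps to themselves.

Introduce $2M$ \emph{units}: anchors $a_1,\dots,a_M$ and relays $r_1,\dots,r_M$. Anchor $a_x$ always has position $x$. The relays occupy distinct positions that change with time. In the \emph{home} arrangement $r_x$ has position $x$. There are two kinds of time steps.
\begin{itemize}
\item In a \emph{contact step}, every relay is linked to the anchor at its position.
\item In a \emph{swap step}, some disjoint pairs of relays at adjacent positions are linked, possibly none. At the end of the step the two relays of each pair exchange positions.
\end{itemize}
No other units are linked, so the links of each step form a matching.

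A \emph{burst} is the following schedule, which starts and ends at home. For $k=1,\dots,5$ in turn, move every $r_x$ to position $\tau_k(x)$ by $2n$ swap steps, each followed by one contact step; then make $n$ contact steps; then return home by $2n$ swap steps, each followed by one contact step. The moves exist by odd--even transposition sort, applied on all the intervals at once. The burst ends with $n$ more contact steps. It has length $46n$ and contains $20n$ swap steps.

Let $\Gamma'$ be the graph on the units in which $r_x$ is adjacent to $a_y$ if $x=y$ or $\{x,y\}$ is an edge of $\Gamma$. Every edge of $\Gamma'$ is a link during at least $n$ steps of a burst. Let $\mathbf A$ and $\mathbf D$ be the adjacency and degree matrices of $\Gamma$. Then $\bL(\Gamma')$ acts as $\mathbf D-\mathbf A$ on vectors $(\bv,\bv)$, and as $\mathbf D+\mathbf A+2\bI\succeq2\bI$ on vectors $(\bv,-\bv)$. Hence
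\begin{equation}\label{eq:Gamma}
\lambda_2(\Gamma')\ge1/(6\ell^2).
\end{equation}

\emph{Step 3: The random network.} Let $\xi_t$, $t\in\mathbb Z$, be independent Bernoulli variables with mean $q$. A burst starts at time $t$ if $\xi_t=1$ and the preceding $46n-1$ variables are zero. Bursts cannot overlap. Outside the bursts, every step is a contact step in the home arrangement. The probability that a burst starts at a given time is $\nu=q(1-q)^{46n-1}$. It is $0$ for $q=0$ and at least $1/(138n)$ for $q=1/(46n)$. Since $36c_0<1/138$, by \eqref{eq:R} we can choose $q\in(0,1)$ with $\nu=pR/n$.

Replace each unit $v$ by the $Rd$ nodes $(v,i,j)$, $i\in\mathbb Z_R$, $1\le j\le d$. We say that these nodes lie \emph{over} $v$, and we give them the position of $v$. Thus $N=2MRd$. Let $\zeta_t$, $t\in\mathbb Z$, be uniform on $\mathbb Z_R$, independent of each other and of $\xi$. In $\G(t)$, join $(v,i,j)$ to $(v',i',j')$ exactly when $v$ and $v'$ are linked at time $t$ and $i+i'=\zeta_t$. Every degree is $0$ or $d$, and $1-dh=h$. So $\bW(t)=\bI-h\bL(\G(t))$ is $\eta$-admissible.

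The graph $\G(t)$ is a fixed function of the pairs $(\xi_s,\zeta_s)$ with $t-92n<s\le t$. Hence the process is stationary, and its past and future are independent at all lags of at least $\kappa$. At a smaller lag, a past event $\mathsf A$ and a future event $\mathsf B$ share at most $\kappa$ of these pairs and are conditionally independent given them. So $\Prob(\mathsf A\cap\mathsf B)\le\Prob(\mathsf A)\Prob(\mathsf B)/q_0$, where $q_0>0$ is the least probability of a value of $\kappa$ pairs. The process is therefore $\ast$-mixing with $\psi_\kappa=0$.

If $v$ and $v'$ are adjacent in $\Gamma'$, then any node over $v$ is joined to any node over $v'$ with probability at least $n\nu/R=p$ at each time. So $\G_P(p)$ contains the graph formed by all these pairs. The Laplacian of that graph acts as $Rd\,\bL(\Gamma')$ on vectors that are constant over each unit. On vectors that are supported over one unit $v$ and sum to zero, it is multiplication by $Rd\deg_{\Gamma'}(v)\ge Rd$. By \eqref{eq:R} and \eqref{eq:Gamma},
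\[
\lambda_2(\G_P(p))\ge\frac{Rd}{6\ell^2}\ge3\eta\lambda d\ge\lambda .
\]

\emph{Step 4: The equation.} Put $\theta_x=\alpha x/M$ and $\bk(\theta)=(\cos\theta,\sin\theta)^\top$. Every node over $a_x$ holds the row $-y_1\sin\theta_x+y_2\cos\theta_x=0$, whose projector is $\bk(\theta_x)\bk(\theta_x)^\top$. Every node over a relay holds the trivial row $0=0$, whose projector is $\bI$.

For real $u$ we have $\sin^2u+\sin^2(u+\alpha/2)=1-\cos(\alpha/2)\cos(2u+\alpha/2)\ge1-\cos(\alpha/2)\ge\alpha^2/9$. Since $M$ is even, we may pair $x$ with $x+M/2$. For every $\theta$ this gives
\[
\frac1N\sum_{i\in\mathrm V}\bk(\theta)^\top(\bI-\bP_i)\bk(\theta)=\frac1{2M}\sum_{x=1}^M\sin^2(\theta_x-\theta)\ge\frac{\alpha^2}{36}=\sigma .
\]
So $\mathbf 0$ is the only solution and $\sigma_\bH\ge\sigma$. Start every node at $\bk(0)$, so that $f(0)=N$.

\emph{Step 5: The error along a sample path.} Fix $(\xi,\zeta)$ and $t\ge1$. Let $S(t)$ be the number of swap steps in $[0,t)$. Let $Y_s$ be the position of the node $X_s$ at the beginning of step $s$.

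If the walk is over an unlinked unit, it stays where it is. If it is over a linked unit, it stays with probability $h$ and otherwise moves to a node over the partner. Hence a contact step never changes $Y$. In a swap step, a move to the partner also leaves $Y$ unchanged, because the partner takes over the old position. So the indicator $I_s$ of the event $Y_{s+1}\ne Y_s$ vanishes at contact steps and satisfies $\E^XI_s\le h$ at swap steps. Moreover $|Y_{s+1}-Y_s|=I_s$.

Let $s_1<\dots<s_k$ be the times in $\{1,\dots,t\}$ at which the walk is over an anchor, and put $Z=\sum_{j<k}(Y_{s_{j+1}}-Y_{s_j})^2$. For $|u|\le1$ we have $\cos u\ge\max\{1/2,\exp(-u^2)\}$. So for $k\ge1$,
\begin{equation}\label{eq:cos}
\bk(0)^\top\bP_{X_t}\cdots\bP_{X_1}\bk(0)=\cos\theta_{Y_{s_1}}\cos\theta_{Y_{s_k}}\prod_{j<k}\cos\big(\theta_{Y_{s_{j+1}}}-\theta_{Y_{s_j}}\big)\ge\frac14\exp\Big(-\frac{\alpha^2Z}{M^2}\Big).
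\end{equation}
For $k=0$ the left side equals one, and the lower bound still holds.

For a swap step $s$, let $U_s$ be the number of swap steps $s'>s$ such that $X_{s+1},\dots,X_{s'}$ all lie over relays. Expanding the squares gives
\[
Z\le\sum_{j<k}\Big(\sum_{s_j\le s<s_{j+1}}I_s\Big)^2\le\sum_{\text{swap steps }s\in[0,t)}I_s(1+2U_s).
\]
Every swap step is followed by a contact step. In a contact step, a walk over a relay remains over a relay with probability $h\le1/2$. The event $U_s\ge j$ requires this to happen in the contact steps that follow $s$ and the next $j-1$ swap steps. Given $X_0,\dots,X_{s+1}$, it therefore has probability at most $2^{-j}$, and the conditional mean of $U_s$ is at most one. Since $I_s$ is determined by $X_s$ and $X_{s+1}$, we obtain $\E^XZ\le3hS(t)$.

Lemma~\ref{lem:walk}, \eqref{eq:cos} and Jensen's inequality give $\bk(0)^\top\bar\be(t)\ge\frac14\exp(-3h\alpha^2S(t)/M^2)$. Hence
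\begin{equation}\label{eq:path}
f(t)\ge N\|\bar\be(t)\|^2\ge\frac{f(0)}{16}\exp\Big(-\frac{6h\alpha^2S(t)}{M^2}\Big).
\end{equation}

\emph{Step 6: Averaging over the network.} Each step is a swap step with probability $20n\nu=20pR$. Thus $\E S(t)=20pRt$, and $S(t)/t\to20pR$ almost surely by the ergodic theorem. By Step 1,
\[
\frac{6h\alpha^2}{M^2}\cdot20pR=120\,h\alpha^2p\,\frac R{\ell^2}\,\frac1{n^2}\le120\cdot2\eta\cdot36\sigma\cdot p\cdot72\eta\lambda\cdot\frac{184^2}{\kappa^2}\le\bar\rho .
\]
Both claims now follow from \eqref{eq:path}, the first by Jensen's inequality. \hfill$\square$

\section{Proofs of Theorem \ref{thm:rounds} and Corollary \ref{cor:fixed}}\label{app:rounds}

\subsection*{\bf C.1 Preliminary Lemmas}

\begin{lemma}\label{lem:round}
There is $a\in(0,1]$, depending only on the equation and $\eta$, such that $f(t)\le\exp(-a)f(s)$ whenever the union graph over $[s,t)$ is connected.
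\end{lemma}
{\em Proof}. For a partition $\pi$ of $\mathrm V$, let $\mathcal V_\pi$ be the space of stacked vectors $\bv$ such that $\bP\bv=\bv$ and $\bv_i=\bv_j$ whenever $i$ and $j$ lie in one class. For a graph $\G=(\mathrm V,\mathcal E)$ put $|\bv|_\G^2=\sum_{\{i,j\}\in\mathcal E}\|\bv_i-\bv_j\|^2$. Let $\pi\vee\G$ be the partition obtained by merging the classes of $\pi$ along the edges of $\G$.

The seminorms ${\rm dist}(\cdot,\mathcal V_{\pi\vee\G})$ and ${\rm dist}(\cdot,\mathcal V_\pi)+|\cdot|_\G$ on $\R^{mN}$ have the same kernel, so they are equivalent. There are finitely many pairs $(\pi,\G)$. Hence some $C\ge1$, depending only on the equation, satisfies
\begin{equation}\label{eq:reg}
{\rm dist}(\bv,\mathcal V_{\pi\vee\G})\le C\big({\rm dist}(\bv,\mathcal V_\pi)+|\bv|_\G\big)\qquad\text{for all }\bv,\pi,\G .
\end{equation}

For $s\le u\le t$, let $\pi_u$ be the partition into components of the union graph over $[s,u)$, and let $d_u={\rm dist}(\be(u),\mathcal V_{\pi_u})$. Put $\Delta=f(s)-f(t)$. For $s\le u<t$, Lemma~\ref{lem:diss} with $\delta=\eta$ gives $g(u)\le\Delta/(2\eta)$, and therefore
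\[
|\be(u)|_{\G(u)}\le\sqrt{g(u)/\eta}\le\sqrt\Delta/\eta .
\]
The classes of $\pi_s$ are singletons, so the same lemma gives
\[
d_s=\|(\bI-\bP)\be(s)\|\le\|(\bI-\bP)(\bI-\bB(s))\be(s)\|+\|\bB(s)\be(s)\|\le\sqrt\Delta+\sqrt{2g(s)}\le2\sqrt\Delta/\eta .
\]

The map $\bP(\bI-\bB(u))$ is nonexpansive and fixes every vector of $\mathcal V_{\pi_{u+1}}$. Thus $d_{u+1}\le{\rm dist}(\be(u),\mathcal V_{\pi_{u+1}})$. If $\pi_{u+1}=\pi_u$, this says $d_{u+1}\le d_u$. Otherwise \eqref{eq:reg} gives $d_{u+1}\le C(d_u+\sqrt\Delta/\eta)$. The partition changes at most $N-1$ times, so $d_t\le(2C)^N\sqrt\Delta/\eta$.

Finally, $\mathcal V_{\pi_t}=\{\one\otimes\bv:\bv\in\ker\bH\}$, which is orthogonal to $\be(t)$ by Lemma~\ref{lem:gap}. Hence $f(t)=d_t^2\le(2C)^{2N}\eta^{-2}(f(s)-f(t))$. Take $a=\log(1+\eta^2(2C)^{-2N})$. \hfill$\square$

The next lemma follows one node that is currently being avoided. Its division into phases is the one familiar from the analysis of paging \cite{ST}.

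\begin{lemma}\label{lem:test}
For the test equation, every trajectory $X_0,\dots,X_t$ of the walk that has positive probability satisfies
\[
\one^\top\bH\bP_{X_t}\cdots\bP_{X_1}\bH^{-1}\one\ge N^{-K(t)} .
\]
\end{lemma}
{\em Proof}. We may assume $t\ge1$. Since $\bP_i\by=\by-(\bh_i^\top\by)\bh_i$, the matrix $\bH\bP_i\bH^{-1}$ acts on a vector $\mathbf r$ by adding $r_i/N$ to every other coordinate and setting coordinate $i$ to zero. So the vectors $\mathbf r(u)=\bH\bP_{X_u}\cdots\bP_{X_1}\bH^{-1}\one$ are nonnegative, $\mathbf r(0)=\one$, and $r_c(u)\ge r_c(u-1)$ whenever $X_u\ne c$.

Put $s_0=1$, and let $s_{j+1}$ be the first time $u\le t$ with $\{X_{s_j},\dots,X_u\}=\mathrm V$, as long as such a time exists. This gives $s_0<\dots<s_k\le t$. The walk moves only along edges that are present, so the union graph over each $[s_j,s_{j+1})$ is connected. By induction $t_j\le s_j$, and thus $k\le K(t)$.

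Call $[s_j,s_{j+1})$ phase $j$ for $j<k$, and call $[s_k,t]$ phase $k$. For $j<k$ the node $c_j=X_{s_{j+1}}$ is not visited in phase $j$. Let $c_k$ be any node not visited in phase $k$. Phase $j+1$ starts at the node $c_j$, so $c_{j+1}\ne c_j$.

We claim that $r_{c_j}(u)\ge N^{-j}$ throughout phase $j$. This holds for $j=0$, because that coordinate starts at one and does not decrease during the phase. If it holds for some $j<k$, then at time $s_{j+1}$ the coordinate $c_{j+1}$ receives $r_{c_j}(s_{j+1}-1)/N\ge N^{-j-1}$, and it does not decrease during phase $j+1$. This proves the claim. Hence $\one^\top\mathbf r(t)\ge N^{-k}\ge N^{-K(t)}$. \hfill$\square$

\subsection*{\bf C.2 Proof of Theorem \ref{thm:rounds}}

Part (i) follows from Lemma~\ref{lem:round}, applied to each round, and the monotonicity of $f$.

For (ii), note that $\bH\bH^\top\one=\one/N$. Therefore $\|\bH^\top\one\|=1$ and $f(0)=N\|\bH^{-1}\one\|^2=N^3$. Lemmas~\ref{lem:walk} and \ref{lem:test} give $\|\bar\be(t)\|\ge\one^\top\bH\bar\be(t)\ge N^{-K(t)}$. Hence $f(t)\ge N^{1-2K(t)}=f(0)N^{-2K(t)-2}$.

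In (iii), (a) implies (b) trivially. If (b) holds, say $\E f(t)\le c\mu^tf(0)$ with $\mu<1$, then (ii) gives
\[
\Prob(K(t)\le\varepsilon t)\le cN^2(\mu N^{2\varepsilon})^t .
\]
This yields (c) for any $\varepsilon>0$ with $\mu N^{2\varepsilon}<\exp(-\varepsilon)$. If (c) holds, then (i) gives $\E f(t)\le f(0)(\exp(-a\varepsilon t)+\exp(-\varepsilon t))$ for all large $t$, which is (a). \hfill$\square$

\subsection*{\bf C.3 Proof of Corollary \ref{cor:fixed}}

Let $n(t)\in\{2,\dots,N\}$ be the number of components of the union graph over $[t_{K(t)},t)$, and put
\[
Q(t)=(N-1)K(t)+N-n(t).
\]
This integer is $\F_t$-measurable and nonnegative, and $K(t)\ge Q(t)/N-1$. If $\G(t)$ has an edge between two of these components, then $Q(t+1)>Q(t)$. Otherwise $Q$ and the components are unchanged.

Let $t\ge1$. Since $\G_P(p)$ is connected, we can choose in an $\F_t$-measurable way one of its edges that joins two components. By \eqref{eq:cond}, this edge is present at time $t+\kappa-1$ with conditional probability at least $p/2$. In that case $Q(t+\kappa)>Q(t)$, because either $Q$ has increased earlier or the edge still joins two components. With $c=(1-\exp(-a/N))/2$ we obtain
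\[
\E[\exp(-aQ(t+\kappa)/N)\mid\F_t]\le(1-cp)\exp(-aQ(t)/N).
\]
By Theorem~\ref{thm:rounds}(i), for $t\ge1$,
\[
\E f(t)\le f(0)\exp(a)\,(1-cp)^{\lfloor(t-1)/\kappa\rfloor}\le f(0)\exp(2-cpt/\kappa).
\]
The case $t=0$ is trivial. \hfill$\square$

\end{document}
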